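# Sharp Rates for Prediction under Abrupt Changes with Arbitrary Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential prediction, under an arbitrary proper scoring rule, of $T$ observations whose density lies in an arbitrary model class and is constant on each of at most $M$ unknown segments. Suppose that the class can be learned from $k$ i.i.d. observations with excess score $O(k^{-a})$. Assuming only second moments, we obtain regret $O(M(T/M)^\gamma)$ with $\gamma=\max\{1-a,1/(2a+1)\}$, and we show that this order cannot be improved for any $a>0$. For $a>1/2$ it is below the order $\sqrt{MT}$ of general tracking methods. We also find the sharp exponent under a Bernstein condition. For unknown $M$ and general scores, we determine the worst-case trade-off between all values of $M$ up to constant factors. Not knowing $M$ is free if $a\le1/2$, and can cost a factor of exact order $T^{(2a-1)/(4(a+1)(2a+1))}$ otherwise. Finally, we replace the $\varepsilon$-predictability condition of Ding, Zhou and Tarokh by a necessary and sufficient one.**

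***Index Terms*—Adaptation; Change points; Minimax regret; Optimal prediction; Proper scoring rules; Online tracking.**

## I. Introduction

When a data generating process changes abruptly, a forecaster must learn each new distribution and must also notice that the old one is gone. Consider independent Gaussian observations with a bounded, piecewise constant mean, scored by squared error. The mean is learned at rate $1/k$, and $M$ segments cost $O(M\log T)$ relative to an oracle who knows the means. Noticing the changes is therefore cheap. We shall exhibit another problem with learning rate $1/k$ in which the cost is $O(M)$ if the changes are announced, and of order $M^{2/3}T^{1/3}$ if they are not. We shall also prove that no problem with this learning rate and bounded second moments is worse.

Ding, Zhou and Tarokh [1] formulated this prediction task for general model classes and proper scores. Their main theorem [1, Theorem 2] applies fixed share [2] to an $\varepsilon$-net, and attains the oracle's average score under an entropy condition. Strongly adaptive methods [3], [4] and black-box reductions [5] need no knowledge of $M$, and Pasteris et al. [6] removed the logarithmic overhead in online convex optimization. All these bounds contain a term of order at least $\sqrt{MT}$, however easy the class is to learn.

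Faster rates are known for special scores. They include the logarithmic and other exp-concave losses [7], [8], strongly convex risks [9], and the squared error for a sub-Gaussian mean, for which Gafni, Iyengar and Zeevi [10] recently gave nearly matching bounds. Under a Bernstein condition with exponent $\beta$, second-order aggregation [11] has overhead of order $\ell^{(1-\beta)/(2-\beta)}$ on $\ell$ rounds, up to logarithms. Frongillo et al. [12] characterized the regret of every proper loss on a fixed finite alphabet up to a logarithmic factor, but against a constant forecast. This leaves two questions.

**(Q1)** What is the best regret under changes that follows from the learning rate of the class, when the score is arbitrary?

**(Q2)** Can that regret be attained without knowing the number of changes, and if not, what can?

**Contributions and outline:** Section II gives the setup. Section III answers (Q1) with matching upper and lower bounds. Section IV answers (Q2) by describing the whole trade-off between different values of $M$. Neither answer has a logarithmic gap. Section V characterizes when the oracle's average score is attainable almost surely. The proofs are collected in the Appendix.

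## II. Background and Problem Setup

### A. Notation

Observations lie in a standard Borel space with a $\sigma$-finite measure $\nu$. Let $\mathcal A$ be a set of densities allowed as forecasts, and let $\mathcal G\subseteq\mathcal A$ be the model class. The score $s(f,y)$ is real-valued, jointly measurable and proper:
$$D(g,f)\triangleq \mathbb E_g\{s(f,Y)-s(g,Y)\}\ge0\qquad(g\in\mathcal G,\ f\in\mathcal A).$$

A *process* specifies the conditional density $g_t^*\in\mathcal G$ of $Y_t$ as a measurable function of $Y_{1:t-1}$. Its *segments* are the maximal intervals on which $g_t^*$ is constant. Both the change times and the new densities may depend on past data.

A *predictor* $p$ maps $Y_{1:t-1}$ to a distribution $p_t$ on $\mathcal A$. We extend $s$ and $D$ to such distributions by averaging. The *regret* is
$$\mathbb E\sum_{t=1}^T\{s(p_t,Y_t)-s(g_t^*,Y_t)\}=\mathbb E\sum_{t=1}^TD(g_t^*,p_t).$$
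For $1\le M\le T$, let $\mathrm{Reg}_p(M)$ be its supremum over processes with at most $M$ segments on every path. Put $R(T,M)=\inf_p\mathrm{Reg}_p(M)$. All our lower bounds use deterministic sequences $(g_t^*)$, so the results also hold when only such sequences are allowed.

Let
$$r(k)=\inf_e\sup_{g\in\mathcal G}\mathbb E_gD\big(g,e(Y_{1:k})\big)$$
be the minimax risk of randomized estimators based on $k$ i.i.d. observations. It is nonincreasing in $k$. Constants in $\lesssim$ and $\asymp$ depend only on the constants in the hypotheses.

### B. Background

In [1], $\mathcal G$ has bounded diameter in some metric, and $s$ is Lipschitz in its first argument with a constant $Z(Y)$ that has exponential tails. For $\zeta>0$ and an $\varepsilon$-net of size $N$, Theorem 2 there bounds the excess score, with high probability, by a quantity of order
$$T^\zeta\Big(\sqrt{MT\{\log N+\log(eT/M)\}}+T\varepsilon\Big).\tag{1}$$
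The average excess score then vanishes almost surely under *$\varepsilon$-predictability*. With $H_\varepsilon$ denoting metric entropy, this means that for some $\zeta\in(0,1/4)$ and some sequence $\varepsilon_T$,
$$T^\zeta\varepsilon_T+M_TH_{\varepsilon_T}(\mathcal G)/T^{1-4\zeta}\to0.\tag{2}$$
The predictor is tuned to both $T$ and $M_T$.

### C. Scoring rules and learning rates

**Assumption 1.** *$\mathbb E_g\{s(f,Y)-s(f',Y)\}^2\le1$ for all $g\in\mathcal G$ and $f,f'\in\mathcal A$.*

After rescaling $s$, this follows with $\mathcal A=\mathcal G$ from Assumptions 1 and 2 of [1], imposed under every $g\in\mathcal G$. It implies $D\le1$, and it extends to randomized forecasts by Jensen's inequality. By subtracting the score of a fixed forecast, we may take all scores to be square integrable.

**Assumption 2.** *$r(k)\le Kk^{-a}$ for all $k\ge1$, where $K,a>0$.*

The next assumption is optional. We write $\beta=0$ when it is not imposed.

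**Assumption 3.** *All score differences $s(f,y)-s(f',y)$ lie in $[-1,1]$, and $\mathbb E_g\{s(f,Y)-s(g,Y)\}^2\le V\,D(g,f)^\beta$, where $\beta\in(0,1]$ and $a\beta<1$.*

**Example 1** (Noiseless labels). Let $0<a<1$. Let $Y=(X,\sigma(X))$, where $\Pr(X=i)=q_i\propto i^{-1/(1-a)}$ and $\sigma\in\{0,1\}^{\mathbb N}$ indexes the class. The score is the indicator of a wrong label. Assumption 1 holds, and so does Assumption 3 for every $\beta\le1$. Guessing unseen labels at random is minimax, so
$$r(k)=\tfrac12\sum_iq_i(1-q_i)^k\asymp k^{-a}.$$
A Lipschitz constant with exponential tails is $O(\log(i+1))$ on $\{X=i\}$. Every metric allowed in [1] therefore has $H_\varepsilon\ge e^{c/\varepsilon}$ for small $\varepsilon$, and (2) fails even without changes.

**Example 2** (A rare certificate). Let $\beta\in[0,1)$, $a>1/(2-\beta)$ and $a\beta<1$. For $0<h\le1/6$ put
$$\delta=h^{2a},\qquad\Delta=h^{1+a\beta},\qquad v=h^{2a\beta},$$
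so that $\delta\le\Delta\le v\le1$. Define two distributions on four symbols:

| | $+1$ | $-1$ | $0$ | $\star$ |
|---|---|---|---|---|
| $P_h$ | $v/4-\delta/8$ | $v/4+\delta/8$ | $1-v/2-h^2$ | $h^2$ |
| $Q_h$ | $v/4+\Delta/8$ | $v/4-\Delta/8$ | $1-v/2$ | $0$ |

Let $\mathcal A=\mathcal G=\mathcal G_{a,\beta}$ consist of all $P_h$ and $Q_h$. Give $\star$ the numerical value $0$, and set
$$s(f,y)=y\,\mathbf 1\{f\text{ has negative mean}\}.$$
A forecast whose mean has the right sign has $D=0$. The wrong sign costs $\delta/4$ under $P_h$ and $\Delta/4$ under $Q_h$. Assumption 1 holds, as does Assumption 3 with $V=2$ if $\beta>0$. The Appendix shows that $r(k)\asymp k^{-a}$.

The assumptions of [1] hold here with $Z\equiv1$ and $H_\varepsilon=O(\log(1/\varepsilon))$. The metric is the $L^1$ distance plus the indicator that the two means differ in sign.

## III. Prediction When the Number of Changes Is Known

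### A. Algorithmic description

The predictor estimates the density from a long block of older data. It then tests this forecast on successively shorter and more recent blocks, and replaces it only on strong evidence.

Fix estimators $e_k$ with risk at most $r_k\triangleq2Kk^{-a}$. A *check of size $k$* on a forecast $f$ uses $2k$ observations. It draws $f'$ from $e_k$ using the first $k$, and computes $\xi_i=s(f,Y_i)-s(f',Y_i)$ on the others. It raises an alarm if
$$U\triangleq\frac1k\sum_i(\xi_i+\lambda_k\xi_i^2)>\tau_k\triangleq16\big(r_k+\sqrt{v_k/k}+\lambda_kv_k\big).$$
If $\beta=0$, take $\lambda_k=0$ and $v_k=1$. Otherwise take $\lambda_k=\frac12k^{-(1-a\beta)/2}$ and $v_k=4Vr_k^\beta$.

**Algorithm 1** Multiscale checking, denoted by $p^{(n)}$

*Input:* a real number $n\ge1$. Put $J=\lfloor\log_2n\rfloor$, $u_j=(\lceil a\rceil+1)(J-j)$ and $\ell_j=(2u_j+1)2^j$. At each time $t$:

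1. Split the latest $\ell_0+\dots+\ell_J$ observations into consecutive blocks $I_J$ (oldest), $\dots,I_0$ (newest), with $|I_j|=\ell_j$. Replace observations before time 1 by a fixed point.
2. Draw $f_J$ from $e_{2^J}$ applied to $I_J$.
3. For $j=J-1,\dots,0$, run $u_j$ checks of size $2^j$ on $f_{j+1}$, using disjoint parts of $I_j$. If more than half raise an alarm, draw $f_j$ from $e_{2^j}$ applied to the $2^j$ unused observations of $I_j$. Otherwise put $f_j=f_{j+1}$.
4. Output the distribution of $f_0$.

**Remark 1** (Related ideas). Comparing estimators across scales goes back to Lepski [13], and is used for window selection in [9]. Confidence boosting by majority goes back to [14]. Protecting one favored forecast much more strongly than its competitors appears in [15], [16] for bounded losses, at the cost of logarithmic factors. Here the false alarm probability depends on the distance $J-j$ from the top scale, which avoids such factors.

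### B. Theoretical analysis

Put $\kappa=\max\{1-a,(1-a\beta)/2\}>0$, and
$$\gamma=\frac{\kappa}{a+\kappa}=\max\Big\{1-a,\ \frac{1-a\beta}{2a+1-a\beta}\Big\},\qquad\rho(M)=M(T/M)^\gamma .$$

**Theorem 1** (Sharp regret under abrupt changes). *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if $\beta>0$.*

*(i) For all $n,T,M$,*
$$\mathrm{Reg}_{p^{(n)}}(M)\le C_0\,(Tn^{-a}+Mn^\kappa),\tag{3}$$
*where $C_0$ depends only on $a,\beta,K,V$. In particular, $R(T,M)\lesssim\rho(M)$.*

*(ii) Every class satisfies $R(T,M)\ge\frac T2\,r(\lfloor T/M\rfloor)$. Hence, if $a\le1/(2-\beta)$, every class with $r(k)\asymp k^{-a}$ has $R(T,M)\asymp\rho(M)$.*

*(iii) If $a>1/(2-\beta)$, the class $\mathcal G_{a,\beta}$ has $r(k)\asymp k^{-a}$ and $R(T,M)\asymp\rho(M)$ for $2\le M\le T$.*

*Proof:* See the Appendix.

**Remark 2.** With announced changes and $a<1$, restarting the estimator gives regret $O(M(T/M)^{1-a})$. Thus $a=1/(2-\beta)$ is the exact threshold beyond which hiding the changes can cost a power of $T/M$.

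Beyond this threshold, $\gamma$ is also strictly smaller than the aggregation exponent $(1-\beta)/(2-\beta)$. For $a=1$ and $\beta=0$, the theorem gives $M^{2/3}T^{1/3}$ in place of $\sqrt{MT}$. For $a\le1/2$ and bounded scores, the upper bound is of the kind supplied by [6], and our gain in that range is the weaker moment assumption.

**Remark 3** (Entropy conditions). Suppose that the assumptions of [1] hold with $H_\varepsilon=O(\varepsilon^{-d})$ and $d<2$. An $\varepsilon$-net yields the brackets $s(f,\cdot)\pm\varepsilon Z$. By [17, Corollary 19.35], the expected supremum of the empirical process is at most a constant times the bracketing integral, which is finite here. Minimizing the empirical score therefore gives $a=1/2$, and the regret is $O(\sqrt{MT})$. For $d=1$, the bound (1) is at least of order $M^{1/3}T^{2/3}$.

## IV. Prediction When the Number of Changes Is Unknown

Throughout this section $\beta=0$, as in [1].

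### A. Algorithmic description

For $0<\eta\le1/2$ let
$$\varphi_\eta(\xi)=1+\eta\xi+\eta^2(\xi^2-1)\ge\tfrac12 .$$
This combines the Prod update [18] with a quadratic correction in the manner of Catoni [19].

To *aggregate* predictors $p^0,\dots,p^I$ over a horizon $T$, put $\eta=1/(2\sqrt T)$ and $w_{1,i}=2^{-i-1}$, and use
$$p_t=\frac{\sum_iw_{t,i}\,p_t^i}{\sum_iw_{t,i}},\qquad w_{t+1,i}=w_{t,i}\,\varphi_\eta\big(s(p_t,Y_t)-s(p_t^i,Y_t)\big).\tag{4}$$
Let $n_\infty=T^{1/(2a)}$. Let $p^\infty$ aggregate the predictors $p^i=p^{(n_\infty2^{-i})}$ with $n_\infty2^{-i}\ge1$.

The overhead of aggregation is of order $\sqrt T$, which is too large when $a>1/2$. In that case we use $p^\infty$ as a benchmark, and shorten the window when the benchmark is clearly ahead.

**Algorithm 2** Staged prediction for $a>1/2$

*Input:* $T$ and a budget $B\in[T^\gamma,\sqrt T]$. Put $n_0=(T/B)^{1/a}$, $n_k=n_04^{1-2^k}$ and $\eta_k=\frac12\sqrt{2^k/T}$. Let $\bar k$ be the first $k$ with $n_k<n_\infty$. Let $\Lambda\ge1$ be a sufficiently large constant, depending only on $a$ and $K$.

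1. Run $p^\infty$ in the background from time 1, and begin in stage 0.
2. In stage $k<\bar k$, predict with a fresh copy of $p^{(n_k)}$. Move to stage $k+1$ as soon as the product of $\varphi_{\eta_k}\big(s(p_t,Y_t)-s(p_t^\infty,Y_t)\big)$ over the current stage reaches $\exp(2\Lambda2^k)$.
3. In stage $\bar k$, predict with a fresh copy of $p^\infty$ until time $T$.

### B. Theoretical analysis

Define
$$\Phi_B(M)=B+\rho(M)+\min\Big\{x,\ \sqrt{T\log(e+x/\sqrt T)}\Big\},\qquad x=M(T/B)^{1/(2a)}.$$

**Theorem 2** (Trade-off between all numbers of changes). *Suppose that Assumptions 1 and 2 hold, and let $T\ge2$.*

*(i) If $a\le1/2$, then $\mathrm{Reg}_{p^\infty}(M)\lesssim\rho(M)$ for all $M$.*

*(ii) If $a>1/2$ and $B\in[T^\gamma,\sqrt T]$, then Algorithm 2 satisfies $\mathrm{Reg}_p(M)\lesssim\Phi_B(M)$ for all $M$.*

*(iii) Let $a>1/2$. For every predictor $p$ on $\mathcal G_{a,0}$, there is $B\in[T^\gamma,\sqrt T]$ such that $\mathrm{Reg}_p(M)\gtrsim\Phi_B(M)$ for all $2\le M\le T$.*

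*(iv) Consequently, on $\mathcal G_{a,0}$,*
$$\inf_p\max_{2\le M\le T}\frac{\mathrm{Reg}_p(M)}{R(T,M)}\asymp T^{\frac{2a-1}{4(a+1)(2a+1)}}.$$

*Proof:* See the Appendix.

**Remark 4.** Parts (ii) and (iii) show that $\mathcal G_{a,0}$ is a hardest problem with learning rate $k^{-a}$. Any list of regret guarantees for $M=2,\dots,T$ that is attainable on it is attainable, up to a constant factor, on every such problem.

Selecting the switching rate from the data is suggested in [1, Remark 5]. Part (iv) shows that for general scores no selection rule preserves the optimal order. For $a=1$, the unavoidable factor is of order $T^{1/24}$.

## V. Almost Sure Prediction under Abrupt and Smooth Changes

The asymptotic goal of [1] is
$$\frac1T\sum_{t=1}^T\{s(p_t,Y_t)-s(g_t^*,Y_t)\}\to0 .\tag{5}$$

**Theorem 3** (Exact condition for predictability). *Suppose that Assumption 1 holds.*

*(i) If $r(k)\to0$, there is a single predictor, using neither $T$ nor $M$, such that for every process (5) holds almost surely on the event*
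$$\frac1T\sum_{t=1}^T\|g_{t+1}^*-g_t^*\|_1\to0.\tag{6}$$
*The same is true if $p_t$ is replaced by a random draw from $p_t$. It is also true for the mean of $p_t$, provided that this mean lies in $\mathcal A$ and the score satisfies Jensen's inequality in its first argument.*

*(ii) Let $r(0)>0$, and let $M_T\ge1$ be nondecreasing and unbounded. Consider all deterministic sequences that have at most $M_T$ segments in $[1,T]$ for every $T$. There exist predictors, possibly depending on $T$, that achieve (5) almost surely on all these sequences if and only if*
$$r(k)\to0\quad\text{and}\quad M_T=o(T).$$

*Proof:* See the Appendix.

**Remark 5.** Condition (2) implies that $\mathcal G$ is totally bounded. Under the assumptions of [1], total boundedness already gives $r(k)\to0$. Indeed, minimizing the empirical score over an $\varepsilon$-net of size $N$ inside $\mathcal G$ has risk $O(\varepsilon+\sqrt{N/k})$. So no rate of entropy growth is needed, and $M_T$ may be any sublinear sequence. Related sufficiency results for the logarithmic score appear in [20].

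## VI. Conclusion

We determined what the learning rate of a class guarantees under abrupt changes, with and without knowledge of their number.

Our rates concern expected regret, whereas (1) holds with high probability. Beyond the threshold $a=1/(2-\beta)$ they are optimal over the family of problems with given $(a,\beta)$, and a particular problem may be easier. Two extensions remain open: the analogue of Theorem 2 for $\beta>0$, and classes of transition kernels such as autoregressions.

## Appendix: Technical Proofs

### Proofs for Section III

**Lemma 1.** *Let a check of size $k$ on a fixed forecast $f$ use i.i.d. observations from $g\in\mathcal G$.*

*(a) If $D(g,f)\le r_k$, then $\Pr(\text{alarm})\le1/16$.*

*(b) For every $f$, we have $D(g,f)\Pr(\text{no alarm})\lesssim k^{\kappa-1}$.*

*Proof:* Given $f'$, the $\xi_i$ are i.i.d. with mean $\mu=D(g,f)-D(g,f')$.

(a) Here $\mu\le r_k$ and $\mathbb E\xi_i^2\le v_k$. For $\beta>0$, the latter follows from
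$$\mathbb E\xi_i^2\le2V\{D(g,f)^\beta+\mathbb ED(g,f')^\beta\}$$
and Jensen's inequality. Hence $\mathbb EU_+\le r_k+\sqrt{v_k/k}+\lambda_kv_k=\tau_k/16$, and Markov's inequality applies.

(b) If there is no alarm, then $D(g,f)\le D(g,f')+\tau_k+(\mu-U)_+$. Therefore
$$D(g,f)\Pr(\text{no alarm})\le r_k+\tau_k+\mathbb E(\mu-U)_+ .$$
The first two terms are $\lesssim k^{-a}+k^{-(1+a\beta)/2}\lesssim k^{\kappa-1}$. If $\beta=0$, the last term is at most $k^{-1/2}$.

If $\beta>0$, we use $e^{-z-z^2}\le1-z$ for $z\le1/2$ to get
$$\mathbb E\{e^{k\lambda_k(\mu-U)}\mid f'\}\le\{e^{\lambda_k\mu}(1-\lambda_k\mu)\}^k\le1 .$$
Since $z_+\le e^z$, the last term is at most $1/(k\lambda_k)=2k^{-(1+a\beta)/2}$. ∎

**Lemma 2.** *Suppose that every predictor with horizon $\ell$ has regret at least $c$ on some deterministic sequence with at most $m$ segments. Then, against any predictor, any deterministic initial sequence can be extended by $\ell$ steps forming at most $m$ segments, with regret at least $c$ on these steps. For $m=1$, the hypothesis holds for every $c<\ell\,r(\ell-1)$.*

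*Proof:* Average the predictor over the law of the initial observations. This gives a predictor with horizon $\ell$ that has the same regret on every deterministic extension.

For the last claim, note that $\ell^{-1}\sum_{t\le\ell}p_t$ is an estimator based on $\ell-1$ observations. Its risk under $g$ is $1/\ell$ times the regret under i.i.d. sampling from $g$. ∎

The next proof combines the second-moment method for mixtures [21] with a constrained-risk argument in the style of Brown and Low [22]. Hiding one change in each block is also used in [10].

**Lemma 3.** *In Example 2, let $0<h\le1/6$, and let $m$ be an integer with $1\le m\le36h^2T$. Every predictor satisfies at least one of the following.*

*(a) Its regret under i.i.d. sampling from $P_h$ is at least $\frac1{40}Th^{2a}\exp\{-m^2/(h^2T)\}$.*

*(b) Its regret on some deterministic sequence with at most $2m$ segments is at least $mh^{a\beta-1}/576$.*

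*Proof:* Since $P_h(\pm1)\ge v/8$, $P_h(0)\ge1/3$ and $\Delta^2/v=h^2$,
$$\chi^2(Q_h\|P_h)\le h^2+3h^4+2\frac{(\Delta/4)^2}{v/8}\le3h^2 .$$
Put $w=\lfloor1/(36h^2)\rfloor\ge1/(72h^2)$. Then
$$\chi^2(Q_h^w\|P_h^w)\le e^{1/12}-1\le0.1.\tag{7}$$

Let $N=\lfloor T/(mw)\rfloor\ge1$. Form $m$ consecutive groups, each consisting of $N$ windows of length $w$. Together they cover $mNw\ge T/2$ time steps. Choose one window uniformly and independently in each group. Use $Q_h$ on the chosen windows and $P_h$ elsewhere.

Let $\mathbb E_W$ denote expectation given that window $W$ is chosen. The likelihood ratio of this conditional law with respect to $P_h^T$ is a product of $m$ factors, which are independent under $P_h^T$. One factor is the ratio for $W$. Each of the others is an average of $N$ independent window ratios. By (7), the second moment of the product is at most
$$1.1(1+0.1/N)^{m-1}\le1.1\,e^{0.2m^2w/T}\le1.1\,e^{m^2/(h^2T)}\triangleq\chi .$$

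Let $b_t\in[0,1]$ be the mass that $p_t$ gives to forecasts with positive mean. The regret under $P_h^T$ is $(\delta/4)\sum_t\mathbb E_{P_h}b_t$. If (a) fails, the average of $\mathbb E_{P_h}b_t$ over the covered times is therefore at most $\frac15e^{-m^2/(h^2T)}\le1/(4\chi)$.

For $t\in W$, the Cauchy–Schwarz inequality gives $\mathbb E_Wb_t\le(\chi\,\mathbb E_{P_h}b_t)^{1/2}$. By concavity, these quantities average at most $1/2$ over the covered times. The expected regret inside the chosen windows is thus
$$\frac\Delta{4N}\sum_W\sum_{t\in W}(1-\mathbb E_Wb_t)\ge\frac{\Delta mw}8\ge\frac{mh^{a\beta-1}}{576}.$$
Some choice of windows attains this bound. Extending its last window to time $T$ leaves the counted regret unchanged and gives at most $2m$ segments. ∎

**Proof of Theorem 1**

(i) Suppose that $I_j$ is i.i.d. from $g$ and independent of $f_{j+1}$, where $j<J$. Write $k=2^j$, and condition on $f_{j+1}=f$. Let $q$ be the probability of replacement. The replacement uses fresh data, so
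$$\mathbb ED(g,f_j)\le(1-q)D(g,f)+q\,r_k .$$
If $D(g,f)>r_k$, the right side is at most $D(g,f)$. Otherwise Lemma 1(a) gives $q\le2^{u_j}16^{-u_j/2}=2^{-u_j}$. In both cases,
$$\mathbb ED(g,f_j)\le D(g,f)+2^{-u_j}r_{2^j}.\tag{8}$$
Keeping $f$ requires at least half of the checks to be silent. Markov's inequality gives $1-q\le2\Pr(\text{no alarm})$, so Lemma 1(b) yields
$$\mathbb ED(g,f_j)\lesssim2^{j(\kappa-1)}\quad\text{for every }f.\tag{9}$$

Put $L_j=\ell_0+\dots+\ell_j$ and
$$\bar r=\sum_{j\le J}2^{-u_j}r_{2^j}\le4K2^{-aJ}.$$
Suppose that the latest $m$ observations are i.i.d. from $g$, and that all earlier ones are fixed arbitrarily. If $m\ge L_J$, iterating (8) bounds the risk of $f_0$ by $\bar r$. If $L_j\le m<L_{j+1}$, apply (9) at level $j$ and (8) below it. This bounds the risk by $C2^{j(\kappa-1)}+\bar r\lesssim2^{j(\kappa-1)}$. If $m<L_0$, the risk is at most 1. The sum of these bounds over $0\le m<L_J$ is
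$$\lesssim\ell_0+\sum_{j<J}\ell_{j+1}2^{j(\kappa-1)}\lesssim\sum_{j\le J}(J-j+1)2^{j\kappa}\lesssim n^\kappa .\tag{10}$$

To pass to a general process, note that for every measurable $\psi\ge0$,
$$\mathbb E\big[\psi(Y_{1:t+m-1})\mathbf 1\{g_t^*=\dots=g_{t+m}^*\}\mid Y_{1:t-1}\big]\le\int\psi(Y_{1:t-1},y_{1:m})\prod_{i=1}^mg_t^*(y_i)\,\nu(dy_i).\tag{11}$$
Indeed, on the indicated event, the conditional joint density of $Y_{t:t+m-1}$ is the displayed product.

Applying (11) at time $t-L_J$ gives
$$\mathbb E\big[D(g_t^*,p_t)\mathbf 1\{g_{t-L_J}^*=\dots=g_t^*\}\big]\le\bar r .$$
These terms contribute at most $T\bar r$. All remaining times lie among the first $L_J$ steps of some segment. Whether a segment starts at time $t$ is determined by $Y_{1:t-1}$. Hence (10) and (11) bound the contribution of those times by $O(Mn^\kappa)$. This proves (3). Choosing $n=(T/M)^{1/(a+\kappa)}$ gives $R(T,M)\lesssim\rho(M)$.

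(ii) Let $\ell=\lceil T/M\rceil$. There are $\lfloor T/\ell\rfloor\le M$ consecutive blocks of length $\ell$, and they cover at least $T/2$ steps. Apply Lemma 2 with $m=1$ to each block in turn, and then keep the last density. The claim follows because $r(\ell-1)\ge r(\lfloor T/M\rfloor)$.

(iii) Forecast a negative mean exactly when $\star$ has been observed. The risk is zero under $Q_h$, and it is $\frac14h^{2a}(1-h^2)^k\lesssim k^{-a}$ under $P_h$. For $a=1$, these risks sum over $k\ge0$ to $1/4$. This justifies the claim about announced changes in Section I.

Conversely, take $h=1/(6\sqrt k)$. By (7), $P_h^k$ and $Q_h^k$ are within total variation distance $1/2$. The two risks of any estimator therefore sum to at least $\delta/8$. Hence $r(k)\asymp k^{-a}$.

In the present range $2\kappa=1-a\beta$ and $a+\kappa\ge1$. Apply Lemma 3 with horizon $\ell=\lceil T/M\rceil$, $m=1$ and $h=\frac16\ell^{-1/(2(a+\kappa))}$. Then $36h^2\ell\ge1$, and either alternative gives regret $\gtrsim\ell^\gamma$ with at most two segments.

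Since $\ell\le2T/M$, there is room for $\lfloor M/2\rfloor\ge M/3$ such blocks. Lemma 2 gives $R(T,M)\gtrsim\rho(M)$. ∎

### Proofs for Section IV

For $0<\eta\le1/2$ and all real $\xi$,
$$\eta\xi-\eta^2\xi^2-2\eta^2\le\log\varphi_\eta(\xi)\le1+2\eta^2\xi^2.\tag{12}$$
To see this, put $z=\eta\xi$. The upper bound follows from $\log\varphi_\eta\le z+z^2$.

For the lower bound, $1+z+z^2\ge3/4$ gives $\varphi_\eta\ge(1+z+z^2)(1-4\eta^2/3)$. The logarithm of the second factor is at least $-2\eta^2$. The logarithm of the first is at least $z-z^2$. For $z\ge-1/2$ this follows from $\log(1+z)\ge z-z^2$, and for $z<-1/2$ it follows from $z-z^2<-3/4<\log(3/4)$.

**Lemma 4.** *For every process and every $i$, the regret of (4) exceeds that of $p^i$ by at most $3(i+1)\sqrt T$.*

*Proof:* Put $\xi_{t,i}=s(p_t,Y_t)-s(p_t^i,Y_t)$. We have $\sum_iw_{t,i}\xi_{t,i}=0$ and $\mathbb E(\xi_{t,i}^2\mid Y_{1:t-1})\le1$. Thus $\sum_iw_{t,i}$ is a supermartingale starting below 1, and $\mathbb E\log w_{T+1,i}\le0$. By (12),
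$$-(i+1)\log2+\eta\,\mathbb E\sum_t\xi_{t,i}-3\eta^2T\le0 .$$
Substitute $\eta=1/(2\sqrt T)$. ∎

**Proof of Theorem 2**

(i) For $n=n_\infty2^{-i}$, we have $(i+1)\sqrt T\lesssim2^{ai}\sqrt T=Tn^{-a}$. Lemma 4 and (3) therefore give, for every $a>0$,
$$\mathrm{Reg}_{p^\infty}(M)\lesssim\min_{1\le n\le n_\infty}(Tn^{-a}+Mn^\kappa)\lesssim\sqrt T+\rho(M).\tag{13}$$
The last step uses $n=\min\{n_\infty,(T/M)^{1/(a+\kappa)}\}$. If $a\le1/2$, then $\rho(M)\ge\sqrt T$, which proves (i).

From now on $a>1/2$, so $\kappa=1/2$ and $\gamma=1/(2a+1)$. For $B\in[T^\gamma,\sqrt T]$,
$$n_\infty\le n_0\le T^{2\gamma}\le T,\qquad x=M\sqrt{n_0},\qquad\rho(M)=x^{1-\gamma}B^\gamma.\tag{14}$$

(ii) Fix a process with at most $M$ segments. Let $\pi_k$ be the probability of entering stage $k$. Let $z_k$ and $z_k^\infty$ be the expected regrets of Algorithm 2 and of the background predictor during that stage. Put $\theta_k=\sqrt{2^kT}$. For $k<\bar k$ we have $4^{2^k-1}\le n_0\le T$, so $\eta_k\le1/2$. We derive three bounds.

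First, write $d_t=D(g_t^*,p_t)$. In stage $k<\bar k$, each factor of the monitored product has conditional mean at most $1+\eta_kd_t$. The product multiplied by $\exp(-\eta_k\sum d_t)$, with the sum taken over the stage so far, is thus a nonnegative supermartingale. If the stage ends, then either this supermartingale reaches $e^{\Lambda2^k}$, or $\sum d_t\ge\Lambda2^k/\eta_k=2\Lambda\theta_k$. The maximal inequality and Markov's inequality give
$$\pi_{k+1}\le e^{-\Lambda2^k}\pi_k+\frac{z_k}{2\Lambda\theta_k}.\tag{15}$$

Second, consider the expected sum of the logarithms of the factors in stage $k<\bar k$. By (12), it is at least $\eta_k(z_k-z_k^\infty)-3\eta_k^2T\pi_k$. Before its last factor, the product is below the threshold. Bounding the last factor by (12), we see that the same expectation is at most $(2\Lambda2^k+1+2\eta_k^2T)\pi_k$. Since $\eta_k^2T=2^k/4$,
$$z_k\le z_k^\infty+9\Lambda\theta_k\pi_k.\tag{16}$$

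Third, given the history at entry, the remaining process has at most $M$ segments. Stopping a predictor early only reduces its regret. Hence (3) and (13) give
$$z_k\le C_0\big(Tn_k^{-a}+x2^{1-2^k}\big)\pi_k\quad(k<\bar k),\qquad z_{\bar k}\lesssim\big(\sqrt T+\rho(M)\big)\pi_{\bar k}.\tag{17}$$
Here $Tn_k^{-a}=B4^{a(2^k-1)}$. This is at most $\sqrt T$ for $k<\bar k$, and exceeds $\sqrt T$ for $k=\bar k$.

*Case $x\le\sqrt T$.* By (14), $\rho(M)\le\sqrt T$. So (17) gives a constant $C_1$, independent of $\Lambda$, such that
$$z_k\le C_1\min\{\sqrt T,\ 4^{a2^k}(B+x)\}\,\pi_k\qquad(k\le\bar k).$$
Take $\Lambda\ge\max\{C_1,1+2a\log4\}$. Combining the last display at $k+1$ with (15),
$$z_{k+1}\le C_1e^{-2^k}(B+x)+z_k/2 .$$
Since $z_0\lesssim B+x$, summing over $k$ gives $\sum_kz_k\lesssim B+x\le\Phi_B(M)$.

*Case $x>\sqrt T$.* Let $k_*$ be the first $k$ with $x2^{1-2^k}\le\sqrt T$. Then $2^{k_*}\lesssim\log(e+x/\sqrt T)$. For $k_*\le k<\bar k$, the bounds (15) and (17) give
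$$\pi_{k+1}\le(e^{-\Lambda}+C_0/\Lambda)\pi_k\le\pi_k/2,$$
provided that $\Lambda\ge\max\{2,4C_0\}$. As $\theta_{k+1}=\sqrt2\,\theta_k$, it follows that $\sum_{k<\bar k}\theta_k\pi_k\lesssim\theta_{k_*}$. Summing (16), and using (13) and (17),
$$\sum_kz_k\lesssim\rho(M)+\sqrt{T\log(e+x/\sqrt T)} .$$
The last term is $\lesssim x$ in this case, so the total is $\lesssim\Phi_B(M)$.

(iii) Theorem 1(iii) gives $\mathrm{Reg}_p(M)\gtrsim\rho(M)\ge T^\gamma$ for $M\ge2$. This settles bounded $T$, so assume that $T$ is large.

Suppose first that $\mathrm{Reg}_p(1)>\sqrt T$, and take $B=\sqrt T$. By (14), $\rho(M)=\sqrt T(x/\sqrt T)^{1-\gamma}$. Therefore $\Phi_B(M)\lesssim\sqrt T+\rho(M)\lesssim\mathrm{Reg}_p(M)$.

Otherwise take $B=\max\{T^\gamma,\mathrm{Reg}_p(1)\}$. Then $\mathrm{Reg}_p(M)\gtrsim B+\rho(M)$, and only the last term of $\Phi_B$ remains. Put
$$y=\max\{1,x/\sqrt T\},\qquad c_0=200^{1/(2a)},\qquad h=c_0\sqrt{y/n_0},\qquad l=1+\tfrac12\log y .$$

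Suppose that $h>1/6$. Since $n_0\ge T^{1/(2a)}$ is large, this forces $y>1$ and
$$M=y\sqrt{T/n_0}\gtrsim\sqrt{Tn_0}\ge T^{1/2+1/(4a)}.$$
Then $\rho(M)\ge M\gtrsim\sqrt{T\log T}$, which dominates the remaining term because $y\le T$.

Suppose that $h\le1/6$, and let $m=\min\{\lfloor M/2\rfloor,\lfloor h\sqrt{Tl}\rfloor\}$. Since $h^2T\ge y\ge l\ge1$, we have $1\le m\le h^2T$. The bound in Lemma 3(a) is at least
$$\tfrac1{40}Th^{2a}e^{-l}=(5/e)\,B\,y^{a-1/2}>B\ge\mathrm{Reg}_p(1).$$
So alternative (a) is impossible, and (b) gives
$$\mathrm{Reg}_p(M)\gtrsim m/h\gtrsim\min\{x/\sqrt y,\ \sqrt{Tl}\}.$$
If $x\le\sqrt T$, the right side equals $x$. Otherwise it equals $\sqrt T\min\{\sqrt y,\sqrt l\}\gtrsim\sqrt{T\log(e+x/\sqrt T)}$. This proves (iii).

(iv) By (14), the last term of $\Phi_B(M)$ divided by $\rho(M)$ is $\lesssim(\sqrt T/B)^\gamma$. This order is attained at $M=\max\{2,\lceil\sqrt{T/n_0}\,\rceil\}$, where $x\in[\sqrt T,2\sqrt T]$. Hence
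$$\max_{2\le M\le T}\frac{\Phi_B(M)}{\rho(M)}\asymp\frac B{T^\gamma}+\Big(\frac{\sqrt T}B\Big)^\gamma .$$
The two terms balance at $B=T^{3\gamma/(2+2\gamma)}$, which lies in $[T^\gamma,\sqrt T]$. Their common value is
$$T^{\gamma(1-2\gamma)/(2+2\gamma)}=T^{(2a-1)/(4(a+1)(2a+1))}.$$
Parts (ii) and (iii), together with Theorem 1(iii), complete the proof. ∎

### Proofs for Section V

We use the martingale strong law. If $X_i$ are martingale differences, $c_i\uparrow\infty$ and $\sum_i\mathbb EX_i^2/c_i^2<\infty$, then $c_i^{-1}\sum_{j\le i}X_j\to0$ almost surely.

**Proof of Theorem 3**

(i) Choose estimators $e_k$ with risks at most $r_k\to0$. Let expert $k$ apply $e_k$ to the latest $k$ observations. Split time into blocks of lengths $\ell=1,2,\dots$. In block $\ell$, aggregate experts $1,\dots,\ell$ by (4), with horizon $\ell$ and fresh weights. Write $d_t=D(g_t^*,p_t)$, and let $d_t^k$ be the same quantity for expert $k$.

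Fix $k$. For $\ell\ge k$, the sum of $d_t-d_t^k$ over block $\ell$ has absolute value at most $\ell$. By Lemma 4, its conditional mean given the earlier blocks is at most $3k\sqrt\ell$. The strong law with $c_\ell=\ell(\ell+1)/2$ gives
$$\limsup_T\frac1T\sum_{t\le T}(d_t-d_t^k)\le0\quad\text{a.s.},\tag{18}$$
since an unfinished block contributes $O(\sqrt T)$.

By propriety, $D(g,f)=\sup_{f'}\mathbb E_g\{s(f,Y)-s(f',Y)\}$. Assumption 1 and the Cauchy–Schwarz inequality therefore give
$$|D(g,f)-D(g',f)|\le(2\|g-g'\|_1)^{1/2}.$$
For $t>k$, put $\omega_t=\sum_{i=t-k}^{t-1}\|g_{i+1}^*-g_i^*\|_1$, and condition on $Y_{1:t-k-1}$. Replace the conditional densities of $Y_{t-1},\dots,Y_{t-k}$ by $g_{t-k}^*$, one at a time in this order. The total variation distance between the original law and the resulting product law is at most the conditional mean of $k\omega_t$. Since $0\le D\le1$,
$$\mathbb E\big[d_t^k-k\omega_t-\sqrt{2\omega_t}\mid Y_{1:t-k-1}\big]\le r_k .$$

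The variables in brackets are bounded functions of $Y_{1:t-1}$. Apply the strong law along each residue class of $t$ modulo $k$. On the event (6), the averages of $\omega_t$ and $\sqrt{\omega_t}$ vanish, so $\limsup_TT^{-1}\sum_{t\le T}d_t^k\le r_k$ almost surely on that event. Combining this with (18) and letting $k\to\infty$ gives $T^{-1}\sum_{t\le T}d_t\to0$ there.

Finally, $s(p_t,Y_t)-s(g_t^*,Y_t)-d_t$ are martingale differences with second moments at most 1. Their average vanishes almost surely, which proves (5). The same argument applies to draws from $p_t$, after enlarging the filtration. It also applies to the mean of $p_t$, whose conditional excess score lies in $[0,d_t]$.

(ii) If $M_T=o(T)$, then (6) holds, so sufficiency follows from (i).

For necessity, let $p^{[T]}$ be the predictor used for horizon $T$. The averages in (5) are bounded in $L^2$. Almost sure convergence thus forces the regret of $p^{[T]}$ to be $o(T)$ on every admissible sequence.

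Suppose that $r(k)\ge c>0$ for all $k$. Choose $T_{i+1}\ge2T_i$ with $M_{T_i}\ge i+1$, and use one density up to time $T_1$. By Lemma 2, choose successively a constant density on $(T_i,T_{i+1}]$ against which $p^{[T_{i+1}]}$ has regret at least $cT_{i+1}/4$. The resulting sequence is admissible, which is a contradiction.

Suppose instead that $M_{T_i}\ge cT_i$ along a sequence $T_i\to\infty$, with $0<c\le1$. We may assume that $T_1\ge4/c$ and $T_{i+1}\ge4T_i/c$. Put $T_i'=T_i+\lfloor cT_i/2\rfloor$, and change the density only at times in the intervals $(T_i,T_i']$. At each such time, use Lemma 2 with $\ell=1$ to make $p^{[T_i']}$ incur regret at least $r(0)/2$.

The number of segments up to time $T_{i+1}$ is at most $cT_i\le M_{T_i}$, so the sequence is admissible. Its regret at horizon $T_i'$ is at least a fixed positive fraction of $T_i'$, which is again a contradiction. ∎
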